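# Performance guarantees and limits of Pareto local search

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper shows that the guarantees of local search carry over from one criterion to several. Suppose that a neighborhood changes a bounded number of elements per move, and that its local optima are $\rho$-approximate for every nonnegative weighting. Then, for any number of criteria, the output of Pareto local search approximates every solution within $\rho$ on all criteria at once, up to a factor $1\pm\varepsilon$ and an additive term proportional to the heaviest element of that solution. The additive term cannot be dropped in general. The method also gives new algorithms for the multi-criteria $TSP(1,2)$ and for intersections of matroids.

### 1.1. *Local search with several criteria*

Angel, Bampis, Gourvès and Monnot [ANGEL 04, ANGEL 05] raised the question of whether local search can approximate a Pareto curve with a proven guarantee. For the traveling salesman problem with distances one and two, they reached the ratio $3/2$ for two criteria, using 2-opt moves and two preference relations designed for that case. For $k\ge3$ criteria they turned to a greedy heuristic, whose ratio $2k/(k+1)$ tends to the trivial value 2. Manthey and Ram [MANTHEY 09] later obtained $4/3$ for fixed $k$ with a randomized algorithm based on cycle covers.

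The method commonly used in practice needs no preference relation. *Pareto local search* (PLS) keeps an archive of non-dominated solutions and extends it with their neighbors for as long as it can [PAQUETE 04, PAQUETE 07, LUST 10]. Little is known about the quality of the final archive. It may miss Pareto optimal solutions even for spanning trees [EHRGOTT 97]. Weighted sums turn a ratio $\rho$ into $k\rho$ for minimization, and give nothing in general for maximization [GLASSER 10]. The guarantees we know for related evolutionary algorithms are of this kind: 2 for bicriteria spanning trees [NEUMANN 07], and $k$ for $k$-criteria matroid bases [DO 23].

### 1.2. *Results and related work*

Our main result is Theorem 3. For minimization, under the hypotheses above, it says that for every solution $O$ the final archive contains a solution $S$ with

$$f_i(S)\le(1+\varepsilon)\rho f_i(O)+C\max_{e\in O}f_i(\{e\})\qquad(i=1,\dots,k).$$

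Here $C$ depends only on $k$, $\varepsilon$ and the size of the moves. The analogous statement holds for maximization, with linear or monotone submodular criteria. The ratio $\rho$ is used as a black box. If the maximum is taken over all elements of the instance, then $C$ is logarithmic in $k$.

We then examine what happens without the additive term.

– For bicriteria maximum matching, PLS can stop at a ratio arbitrarily close to $4/5$ for every fixed move size, although $\rho$ tends to 1 (Theorem 1).

– For $k$-criteria minimum spanning trees with single exchanges, the worst-case ratio of PLS is $\Theta(\log k)$ (Theorems 2 and 4).

– For minimum matroid bases, PLS returns an $\varepsilon$-approximate Pareto curve if it keeps ties and exchanges up to $\lceil16k^3/\varepsilon^2\rceil$ elements (Theorem 5).

For the $k$-criteria $TSP(1,2)$ on $n$ cities, PLS with 2-opt has ratio $3/2+o(1)$ whenever $\log(2k)=o(n)$ (Theorem 6). Another neighborhood gives a deterministic ratio $5/4+\varepsilon$ for fixed $k$. For a given feasible vector of budgets, this ratio is reached in time polynomial in $n$ and $k$, for $k$ up to $2^{\Omega_\varepsilon(n)}$ (Theorem 7).

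For fixed numbers of criteria and of $b\ge2$ matroid constraints, we match deterministically the single-criterion ratios of [LEE 10]: $1/b-\varepsilon$ for monotone submodular criteria and $1/(b-1)-\varepsilon$ for linear ones (Theorem 8). The closest results we know are randomized. They treat submodular criteria under one matroid [CHEKURI 10] and linear criteria under two [CHEKURI 11].

Several ingredients have earlier sources. Smooth versions of the maximum are standard in load balancing [ASPNES 97]. Local search on a sum of logarithms gives additive fairness guarantees for matroids and matchings [FAIN 18]. Approximate local optima are related to exact local optima of modified weights in [ORLIN 04]. We combine these ideas so that the analysis needs no knowledge of the problem, and no bound on the weights outside $O$.

### 1.3. *Organization of the paper*

Section 2 contains the definitions, and Section 3 the negative results. Section 4 analyzes PLS. Section 5 derives polynomial-time algorithms, and Section 6 concludes.

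## 2. Generalities

An instance consists of a finite set $E$, a family $\mathcal F\subseteq2^E$ of *solutions*, and criteria $f_1,\dots,f_k$ defined on all subsets of $E$. We consider three settings:

– minimization of *linear* criteria, that is, sums of nonnegative element weights;

– maximization of linear criteria;

– maximization of monotone submodular criteria with $f_i(\emptyset)=0$.

A solution *weakly dominates* another if it is at least as good on every criterion. It *dominates* it if it is also better on some criterion. A set $P$ of solutions is an *$\varepsilon$-approximate Pareto curve* if for every solution $O$ some $S\in P$ satisfies $f_i(S)\le(1+\varepsilon)f_i(O)$ for all $i$ (for maximization, $f_i(S)\ge(1-\varepsilon)f_i(O)$).

A neighborhood $\mathcal N$ has *width* $c\ge1$ if $|T\setminus S|\le c$ and $|S\setminus T|\le c$ whenever $T\in\mathcal N(S)$. The *$p$-exchange* neighborhood is the largest one of width $p$.

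DEFINITION 1.– *The neighborhood has* locality ratio $\rho$ against *a solution $O$ if, for every single criterion $g$ allowed in the setting, every local optimum $S$ of $g$ satisfies $g(S)\le\rho g(O)$ (for maximization, $g(S)\ge\rho g(O)$). It has* locality ratio $\rho$ *if this holds against every $O$.*

We take $\rho\ge1$ for minimization and $0<\rho\le1$ for maximization. For example, single exchanges of matroid bases have locality ratio 1.

> PLS: Pareto Local Search
> Input: a nonempty set $\mathcal A$ of mutually non-dominated solutions;
> While a member of $\mathcal A$ has a neighbor $T$ that no member weakly dominates do
> &emsp;Delete from $\mathcal A$ the members dominated by $T$, and insert $T$;
> Return $\mathcal A$;

Table 1. *Algorithm* PLS.

The variant that *keeps ties* inserts every neighbor $T\notin\mathcal A$ that no member dominates.

DEFINITION 2.– *A nonempty set $\mathcal A\subseteq\mathcal F$ is* closed *if every neighbor of a member is weakly dominated by a member. It is* strongly closed *if every neighbor of a member is a member or is dominated by one.*

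PLS returns a closed set, and its variant returns a strongly closed set. Both return unchanged a strongly closed set of mutually non-dominated solutions. PLS never inserts the same vector of values twice. Hence it makes at most $(W+1)^k$ insertions when the criteria are integers in $[0,W]$.

LEMMA 1.– *Let $\mathcal A$ be closed and let $\Phi$ be a nondecreasing function of $(f_1,\dots,f_k)$. A member of $\mathcal A$ that is best for $\Phi$ is a local optimum of $\Phi$.*

PROOF.– Each neighbor is weakly dominated by a member, which is therefore at least as good for $\Phi$. ∎

When we divide by a quantity that may vanish, we first add $\delta>0$ to it and then let $\delta$ tend to 0. Since $\mathcal A$ is finite, one member serves for arbitrarily small $\delta$.

## 3. Non-approximability with Pareto local search

### 3.1. *A simple example with two criteria*

For maximum weight matching, the classical argument on short augmentations gives the $p$-exchange neighborhood locality ratio $1-1/p$. With two criteria, large moves do not bring the ratio close to 1.

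THEOREM 1.– *For every $p$ and every $\alpha>4/5$, there are an instance of bicriteria maximum matching, a matching $O$, and a strongly closed set for $p$-exchanges in which no member $S$ satisfies $f_i(S)\ge\alpha f_i(O)$ for both $i$.*

PROOF.– Let $M>2p$ be odd, let $L=4M-2p$, and let $H$ be the set of integers in

$$[0,M]\cup\{2M-p\}\cup[3M-2p,\,L].$$

The graph has two components. One is a star with an edge of weight $(h,L-h)$ for each $h\in H$. The other is a cycle whose $2M$ edges have weights $(1,0)$ and $(0,1)$ alternately. The instance is symmetric in the two criteria.

Let $\mathcal A$ consist of the matchings made of a star edge and a perfect matching of the cycle. Their values are the vectors $(x,L+M-x)$, with $x$ an integer in

$$U=[0,2M]\cup[3M-2p,\,5M-2p].$$

Let $T\notin\mathcal A$ be a neighbor of a member. By symmetry, assume that $T$ has $j\le p$ cycle edges of weight $(1,0)$. Its value is at most $(h+j,L+M-h-j)$ for some $h\in H$, and $h+j\in U$. The two values of $T$ sum to less than $L+M$, so a member dominates $T$.

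Every member has a criterion of value at most $2M$. Let $O$ consist of the star edge $h=2M-p$ and $(M-1)/2$ disjoint cycle edges of each kind. Both its values equal $(5M-1)/2-p$, and it suffices to take $M$ large. ∎

### 3.2. *Non-approximability related to the number of criteria*

In the next instance, every step towards a good spanning tree is dominated by a bad tree. Let $n\ge2$ be even, let $t\ge1$ be an integer, and put $L=2tn$. Assume that $k\ge L(n+1)e^{4t}$.

For integers $0\le s<L$ and $x\ge0$, define

$$G_s(x)=\lfloor x/L\rfloor+\frac{\max\{0,(x\bmod L)-s\}}{L-s}.$$

The number $(L-s)G_s(x)$ counts the integers of $\{0,\dots,x-1\}$ whose residue modulo $L$ is at least $s$. Any $x$ consecutive integers contain at least that many such integers. Hence $G_s$ is nondecreasing and superadditive. The formula also gives

$$G_0(x+1)=G_0(x)+1/L,\qquad G_s(x+1)\ge G_{s-1}(x)\quad(s\ge1).\tag{1}$$

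For $\vec v\in\mathbb N^k$, put $G_s(\vec v)=\sum_iG_s(v_i)$.

Let $m_{L-1}=1$ and $m_{s-1}=(1+2/n)(m_s+1)$. Then $m_{s-1}+n\le(1+2/n)(m_s+n)$, so that

$$m_0+n\le(n+1)e^{4t}\le k/L.$$

Let $V$ be the set of minimal vectors $\vec v\in\mathbb N^k$ with $G_s(\vec v)\ge m_s$ for all $s$. It is nonempty, and it is finite by Dickson's lemma. The condition for $s=L-1$ shows that every vector of $V$ has a coordinate at least $L$.

LEMMA 2.– *If $\vec y$ is a sum of $j$ vectors of $V$, where $n/2\le j<n$, then $\vec y+\vec1$ is coordinatewise at least a sum of $j+1$ vectors of $V$.*

PROOF.– By superadditivity and (1), for $s\ge1$,

$$G_s(\vec y+\vec1)\ge jm_{s-1}\ge(j+1)(m_s+1).$$

For $s=0$ we likewise have $G_0(\vec y+\vec1)\ge jm_0+k/L\ge(j+1)(m_0+1)$.

Cut each coordinate of $\vec y+\vec1$ into pieces of size $L$ and one smaller remainder. The values of $G_s$ on the pieces lie in $[0,1]$ and sum to $G_s(\vec y+\vec1)$. Deal the pieces cyclically into $j+1$ bins, in order of decreasing size.

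For every $s$, the totals of $G_s$ in two bins differ by at most 1, so each total is at least $m_s$. By superadditivity, the vector formed by each bin is at least some vector of $V$. ∎

THEOREM 2.– *Let $n\ge2$ be even, let $t\ge1$ be an integer, and let $k\ge2tn(n+1)e^{4t}$. There is a $k$-criteria minimum spanning tree instance on a multigraph with $n+1$ vertices such that:*

*(i) some tree $O$ has only edges of weight $(2,\dots,2)$;*

*(ii) in some strongly closed set for $(n/2)$-exchanges, every member $S$ has $f_i(S)\ge tf_i(O)$ for some $i$.*

PROOF.– Take a path with $n$ links. Each link consists of parallel edges, one of weight $2\cdot\vec1$ and one of weight $\vec v$ for each $\vec v\in V$. Call a tree *pure* if it uses only edges of the second kind. Let $\mathcal A$ be the set of pure trees that no pure tree dominates.

A neighbor of a member has at least $n/2$ edges of the second kind. If it is not pure, repeated use of Lemma 2 shows that a pure tree dominates it. Hence $\mathcal A$ is strongly closed. Every pure tree has a criterion of value at least $L=t\cdot2n$. ∎

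For any fixed move size, the ratio of PLS can therefore be $\Omega(\log k)$.

## 4. Approximability with Pareto local search

### 4.1. *Analysis of* PLS

We select a member of the archive with a smooth potential. We then show that this member is an exact local optimum of one suitable criterion.

Fix a solution $O$, a neighborhood of width $c$ with locality ratio $\rho$ against $O$, and $0<\varepsilon\le1$. Put

$$\eta=\varepsilon/20,\qquad q=\ln(2k)/\eta,\qquad\gamma=\eta/(6q),\qquad\xi=\eta/(2|E|).$$

We treat two cases together:

(a) $\mu_i=\max_{e\in O}f_i(\{e\})$, with $K=4ck/(\gamma\eta)$ and $\nu=\eta$;

(b) $\mu_i=\max_{e\in E}f_i(\{e\})$, with $K=c/\gamma$ and $\nu=0$.

Targets $t_i$ and scales $B_i>0$ are *admissible* if, for all $i$, we have $0\le t_i\le B_i$, $B_i\ge K\mu_i$, and $t_i\ge\rho f_i(O)$ (for maximization, $t_i\le\rho f_i(O)$). Given such numbers, define for $X\subseteq E$

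$$z_i(X)=2+\frac{f_i(X)-t_i}{B_i}\ \ge1.$$

Let $\sigma=1$ for minimization and $\sigma=-1$ for maximization. The potential is

$$\Psi(z)=\frac\sigma q\ln\sum_iz_i^{\sigma q}+\frac\nu k\sum_i\ln z_i,$$

and we write $\Psi(X)$ for $\Psi(z(X))$. Its partial derivatives are

$$\lambda_i(z)=\frac{\pi_i+\nu/k}{z_i}>0,\qquad\text{where }\ \pi_i=\frac{z_i^{\sigma q}}{\sum_jz_j^{\sigma q}}.$$

The first term of $\Psi$ follows the worst criterion. The second keeps every derivative from being too small, which will control the removal of heavy elements.

LEMMA 3.– *Let $a,r\ge0$ be vectors with $z-r\ge\vec1$, and let $\lambda=\lambda(z)$. Assume that $a_i\le c/K$ for all $i$, and in case (b) also that $r_i\le c/K$ for all $i$.*

*(i) If $\Psi(z+a-r)\ge\Psi(z)$, then $\lambda\cdot r\le e^{2\eta}\lambda\cdot a$.*

*(ii) If $\Psi(z+a-r)\le\Psi(z)+x$ with $x\ge0$, then $\lambda\cdot a\le e^{2\eta}\lambda\cdot r+2x$.*

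PROOF.– If $|z'_i-z_i|\le\gamma z_i$ for all $i$, then $|\ln z'_i-\ln z_i|\le2\gamma$. Consequently

$$|\ln\lambda_i(z')-\ln\lambda_i(z)|\le(4q+2)\gamma\le\eta.$$

We always have $a_i\le\gamma z_i$. If also $r_i\le\gamma z_i$ for all $i$, the mean value theorem gives

$$e^{-\eta}\lambda\cdot a-e^{\eta}\lambda\cdot r\ \le\ \Psi(z+a-r)-\Psi(z)\ \le\ e^{\eta}\lambda\cdot a-e^{-\eta}\lambda\cdot r,$$

and both claims follow. This settles case (b). Since $\lambda_i\ge\eta/(kz_i)$ in case (a), it also settles that case when $\lambda\cdot r\le\gamma\eta/k$.

Suppose now that $\lambda\cdot r>\gamma\eta/k$ in case (a). As $\sum_i\lambda_i\le2$, we have $\lambda\cdot a\le\gamma\eta/(2k)$, so (ii) holds.

The hypothesis of (i) is impossible here. Indeed, scale $r$ down to $r'$ with $\lambda\cdot r'=\gamma\eta/k$. By monotonicity the hypothesis would hold for $r'$. The part already proved would give $\gamma\eta/k\le e^{2\eta}\gamma\eta/(2k)$, which is false. ∎

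Call a solution $S$ *stable* if every neighbor $T$ satisfies

$$\Psi(T)\ge\Psi(S)\ \ \text{(minimization)},\qquad\Psi(T)\le\Psi(S)+\xi|S\setminus T|\ \ \text{(maximization)}.$$

Every local optimum of $\Psi$ is stable. The tolerance $\xi$ is needed only in Section 5.

LEMMA 4.– *Let $S$ be stable, $\lambda=\lambda(z(S))$, and $g=\sum_i\lambda_if_i/B_i$. Then $g(S)\le e^{2\eta}\rho g(O)$ for minimization, and $g(S)\ge e^{-2\eta}\rho g(O)-\eta$ for maximization.*

PROOF.– For a neighbor $T$ of $S$, put

$$T'=T\cap(S\cup O),\qquad a=z(T')-z(T\cap S),\qquad r=z(S)-z(T\cap S).$$

The set $T'\setminus S$ consists of at most $c$ elements of $O$, and $|S\setminus T|\le c$. The criteria are monotone and subadditive, and $B_i\ge K\mu_i$. Hence Lemma 3 applies with $z=z(S)$ and $z+a-r=z(T')$.

*Minimization.* If $T\subseteq S\cup O$, Lemma 3(i) gives $g(S\setminus T)\le e^{2\eta}g(T\setminus S)$. Define a linear criterion $g'$ as follows. It keeps the weights of $g$ on $S$, multiplies them by $e^{2\eta}$ on $O\setminus S$, and gives weight $g(S)$ to every other element. Then $g'(T)\ge g'(S)$ for every neighbor $T$, whether or not $T\subseteq S\cup O$. The locality ratio yields

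$$g(S)=g'(S)\le\rho g'(O)\le e^{2\eta}\rho g(O).$$

*Maximization.* Since $\Psi(T')\le\Psi(T)$, Lemma 3(ii) gives

$$g(T')-g(T\cap S)\le e^{2\eta}\big(g(S)-g(T\cap S)\big)+2\xi|S\setminus T|.$$

This says exactly that $g'(T)\le g'(S)$, where

$$g'(X)=g\big(X\cap(S\cup O)\big)+(e^{2\eta}-1)\,g(X\cap S)+2\xi|X\cap S|.$$

The criterion $g'$ is linear if the $f_i$ are linear, and monotone submodular if they are. The locality ratio yields

$$e^{2\eta}g(S)+\eta\ge g'(S)\ge\rho g'(O)\ge\rho g(O).\qquad∎$$

LEMMA 5.– *For admissible targets and scales, every stable solution $S$ satisfies $f_i(S)\le t_i+\varepsilon B_i$ for all $i$ (for maximization, $f_i(S)\ge t_i-\varepsilon B_i$).*

PROOF.– Keep the notation of Lemma 4. Put $z=z(S)$, $\Lambda=\sum_i\lambda_i$, and $\tau=\sum_i\lambda_it_i/B_i\le\Lambda$. Computing $\lambda\cdot z$ in two ways gives

$$1+\nu=2\Lambda+g(S)-\tau.\tag{2}$$

*Minimization.* Lemma 4 gives $g(S)\le e^{2\eta}\tau$. By (2), $\Lambda\ge1/(1+e^{2\eta})\ge1/2-\eta$. On the other hand, the power mean inequality gives

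$$\Lambda\le\frac{\sum_iz_i^{q-1}}{\sum_iz_i^q}+\eta\le\Big(\frac1k\sum_iz_i^q\Big)^{-1/q}+\eta\le\frac{e^\eta}{\max_iz_i}+\eta.$$

Thus $\max_iz_i\le2e^\eta/(1-4\eta)\le2/(1-5\eta)\le2+\varepsilon$.

*Maximization.* Lemma 4 gives $g(S)\ge\tau-2\eta\Lambda-\eta$. By (2), $\Lambda\le(1+2\eta)/(2-2\eta)$. On the other hand,

$$\Lambda\ge\frac{\sum_iz_i^{-q-1}}{\sum_iz_i^{-q}}\ge\Big(\frac1k\sum_iz_i^{-q}\Big)^{1/q}\ge\frac{e^{-\eta}}{\min_iz_i}.$$

Thus $\min_iz_i\ge2(1-\eta)^2/(1+2\eta)\ge2-8\eta\ge2-\varepsilon$. ∎

THEOREM 3.– *In any of the three settings, let $\mathcal A$ be closed for a neighborhood of width $c$ with locality ratio $\rho$ against $O$. For every $0<\varepsilon\le1$, some $S\in\mathcal A$ satisfies, for all $i=1,\dots,k$,*

$$f_i(S)\le(1+\varepsilon)\rho f_i(O)+C\mu_i\quad\text{(minimization)},$$

$$f_i(S)\ge(1-\varepsilon)\rho f_i(O)-C\mu_i\quad\text{(maximization)}.$$

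*This holds with either of the following choices:*

*(a) $\mu_i=\max_{e\in O}f_i(\{e\})$ and $C=\mathcal O(ck\ln(2k)/\varepsilon^2)$;*

*(b) $\mu_i=\max_{e\in E}f_i(\{e\})$ and $C=\mathcal O(c\ln(2k)/\varepsilon)$.*

PROOF.– Take $t_i=\rho f_i(O)$ and $B_i=t_i+K\mu_i$. By Lemma 1, the best member of $\mathcal A$ for $\Psi$ is stable. Lemma 5 gives the result with $C=\varepsilon K$. ∎

The potential depends on $O$, but PLS never computes it, so one archive serves for all $O$ and all $\varepsilon$. The ratio $\rho$ cannot be improved, since all criteria may be equal.

Theorem 1 shows that an additive term is necessary. The polynomial dependence on $k$ in (a) is also necessary. Indeed, Theorem 2 with $t=3$ gives $6n\le4n+2C$, hence $C=\Omega(\sqrt k)$, already for $c=\rho=1$.

### 4.2. *A logarithmic ratio for minimization*

THEOREM 4.– *For the minimization of $k$ linear criteria, let $\mathcal A$ be closed for a neighborhood of width $c$ and locality ratio $\rho$. For every solution $O$, some $S\in\mathcal A$ satisfies*

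$$f_i(S)\le(2c\rho+1)\ln(2k)\,f_i(O)\qquad(i=1,\dots,k).$$

PROOF.– Divide each $f_i$ by $f_i(O)$. Define $\theta$ by $e^\theta=1+1/(2c\rho)$. Let $S\in\mathcal A$ minimize $\Phi(S)=\sum_i\lambda_i$, where $\lambda_i=e^{\theta f_i(S)}$. Define a linear criterion $g$ by the weights

$$\frac1c\sum_i\lambda_i\big(1-e^{-\theta f_i(\{u\})}\big)\ \text{ for }u\in S,\qquad(e^\theta-1)\sum_i\lambda_if_i(\{u\})\ \text{ for }u\in O\setminus S,$$

and by the weight $g(S)$ elsewhere. For $0\le a\le1$ and $r\ge0$,

$$e^{\theta(a-r)}-1\le(e^{\theta a}-1)-(1-e^{-\theta r})\le(e^\theta-1)a-(1-e^{-\theta r}).$$

Let $T\subseteq S\cup O$ be a neighbor. Apply this inequality with $a=f_i(T\setminus S)$ and $r=f_i(S\setminus T)$. Since $|S\setminus T|\le c$, Lemma 1 gives

$$0\le\Phi(T)-\Phi(S)\le g(T\setminus S)-g(S\setminus T).$$

So $S$ is a local optimum of $g$.

The function $r\mapsto1-e^{-\theta r}$ is subadditive, so $g(S)\ge(\Phi(S)-k)/c$. The first formula for the weights never exceeds the second, so $g(O)\le(e^\theta-1)\Phi(S)$. The locality ratio now gives $\Phi(S)\le2k$. Hence $f_i(S)\le\ln(2k)/\theta$, and $1/\theta\le2c\rho+1$. ∎

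Together with Theorem 2, this shows that the worst-case ratio of PLS for $k$-criteria spanning trees with single exchanges is $\Theta(\log k)$.

### 4.3. *On matroid bases*

For matroids, unlike matchings, larger moves remove the additive term, provided ties are kept. The rounding step below follows [RAVI 96, GRANDONI 14].

THEOREM 5.– *Consider the minimization of $k$ linear criteria over the bases of a matroid. If $0<\varepsilon\le1$ and $p\ge16k^3/\varepsilon^2$, every strongly closed set for $p$-exchanges is an $\varepsilon$-approximate Pareto curve.*

PROOF.– Let $\mathcal A$ be strongly closed, and let $g=\sum_i\lambda_if_i$ with all $\lambda_i>0$. By Lemma 1, $\mathcal A$ contains a $g$-minimum base. The $g$-minimum bases are non-dominated and are connected by single exchanges, so $\mathcal A$ contains all of them. It therefore suffices to approximate each base $O$ by a base within $p$ exchanges of such a minimum.

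Divide each $f_i$ by $f_i(O)$. Put $\tau=\varepsilon/(4k)$ and $\Gamma=2k/\varepsilon$. Call an element $u$ *heavy* if $\sum_if_i(\{u\})>\tau$. Let $F$ be the face of the base polytope on which the heavy coordinates agree with $O$. Consider the linear program

$$\min\Big\{\sum_if_i(x)+\Gamma\sum_is_i\ :\ x\in F,\ s\ge0,\ f_i(x)\le1+s_i\text{ for all }i\Big\}.$$

Its value is at most $k$, so an optimal $x$ has $f_i(x)\le1+\varepsilon/2$. By duality, $x$ minimizes over $F$ some $g=\sum_i\lambda_if_i$ with $1\le\lambda_i\le1+\Gamma$.

Among the $g$-minimum points of $F$ with the same $k$ values as $x$, take an extreme one. It lies on a face of dimension at most $k$ that consists of $g$-minimum points of $F$. The edges of a base polytope are parallel to differences of two unit vectors. So at most $2k$ coordinates vary on this face, and none of them is heavy. A vertex $T$ of the face therefore satisfies

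$$f_i(T)\le1+\varepsilon/2+2k\tau=1+\varepsilon.$$

Let $S$ be a $g$-minimum base of the whole matroid, and let $H$ be the set of heavy elements of $S\cup O$. Since $\sum_if_i(S)\le g(S)\le g(O)\le(1+\Gamma)k$, we have $|H|\le(2+\Gamma)k/\tau\le p$.

Delete the heavy elements outside $H$. Then $T$ is a minimum base when the weights of $g$ are made very negative on $H\cap O$ and very large on $H\setminus O$. Restore these weights one at a time. By the greedy algorithm, each change alters a minimum base by at most one exchange. The last base is $g$-minimum in the whole matroid, because no element of $S$ was deleted. ∎

## 5. Polynomial-time algorithms

PLS runs in polynomial time when $k$ and $c$ are fixed and the values are polynomially bounded integers. Otherwise, for maximization, we can follow the potential directly.

> TLS: Targeted Local Search
> Input: a solution $S$, targets and scales with $0\le t_i\le B_i$ and $B_i\ge1$;
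> While $S$ has a neighbor $T$ with $T\supsetneq S$ or $\Psi(T)>\Psi(S)+\xi$ do
> &emsp;$S:=T$;
> Return $S$;

Table 2. *Algorithm* TLS.

The output is stable, so Lemma 5 applies to it when the input is admissible. If all values are at most $W$, then $-1\le\Psi\le2\ln(2+W)$. No step decreases $\Psi$, and at most $|E|$ consecutive steps pass to a superset. Hence TLS makes $\mathcal O(|E|^2\ln(2+W)/\varepsilon)$ steps.

Exact logarithms are not needed. It is enough to compute each gain within $\xi/4$, and to accept it when the computed gain is at least $\xi/2$.

### 5.1. *The $k$-criteria $TSP(1,2)$*

There are $n\ge6$ cities, and each edge has distances $d_i(e)\in\{1,2\}$. Define its *savings* by $w_i(e)=2-d_i(e)$. A tour $T$ has length $D_i(T)=2n-w_i(T)$, so minimizing lengths is the same as maximizing savings.

#### 5.1.1. *The 2-opt neighborhood*

THEOREM 6.– *Let $\mathcal A$ be a closed set of tours for 2-opt. For every tour $O$, some $S\in\mathcal A$ satisfies, for all $i$,*

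$$D_i(S)\le\Big(\frac32+\mathcal O\big(\sqrt{\ln(2k)/n}\,\big)\Big)D_i(O).$$

PROOF.– For maximum weight tours, 2-opt has locality ratio $1/2$ [FISHER 79]. To recall why, orient a locally optimal tour and write $u^+$ for the successor of $u$. Every edge $uv$ satisfies $w(uv)\le w(uu^+)+w(vv^+)$, and we sum over the edges of $O$.

If $\ln(2k)>n$ the claim is trivial. Otherwise Theorem 3(b), with $\varepsilon=\sqrt{\ln(2k)/n}$, gives

$$w_i(S)\ge w_i(O)/2-\mathcal O\big(\sqrt{n\ln(2k)}\big).$$

Hence $D_i(S)\le n+D_i(O)/2+\mathcal O(\sqrt{n\ln(2k)})$, and $n\le D_i(O)$. ∎

The constant $3/2$ is sharp, by the example of [ANGEL 05], in which all criteria coincide.

#### 5.1.2. *A larger neighborhood*

We now search among *triangle-free 2-matchings*, that is, edge sets with degrees at most 2 and no triangle. Local search for this family with one criterion is studied in [BOSCH 23, KOBAYASHI 25, BOSCH 26]. Lemma 7 is a bound of the kind established there. We give a direct proof for the case we need, where the comparison is with a tour.

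Given two such sets $S$ and $O$, color $O\setminus S$ red and $S\setminus O$ blue. A *corner* of a triangle of $S\cup O$ is a red edge and a blue edge of the triangle, located at their common vertex. Every triangle has a corner. Two corners *clash* if they are at the same vertex and share an edge.

LEMMA 6.– *Suppose that neither of $S$ and $O$ has a 5-cycle whose vertices form a four-edge path in the other. Then one can choose a corner in every triangle so that no two chosen corners clash.*

PROOF.– If all three edges of a triangle are colored, call the edge of the minority color its *base*. The triangle then has two corners, at the ends of its base.

Consider a red edge $uv$; the argument for a blue edge is symmetric. It carries at most one clash at each end. In a clash at $v$ between $uva$ and $uvb$, the edges $va$ and $vb$ are blue. One of $ua$, $ub$ is outside $O$, hence blue. So one of the two triangles has base $uv$, and it can avoid the clash by choosing its corner at $u$.

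Call $uv$ *easy* if its clashes can be assigned in this way to distinct triangles, and *hard* otherwise. Instructions from easy edges never conflict, since a triangle has only one base.

If $uv$ is hard, it has two clashes, and both can be assigned only to one triangle $uva$. Let $uvb$ and $uvc$ be the other triangles of the clashes at $v$ and at $u$. The degree bounds force a blue path $b,v,a,u,c$ and a red path $b,u,v,c$. In particular, $u$ and $v$ have no further neighbors.

The edges $ab$ and $ac$ are red if present, and by hypothesis they are not both present. By symmetry, assume that $ab$ is absent. Let $uva$ choose its corner at $v$. Let $uvb$, which we call the *helper* of $uv$, choose its corner at $b$, opposite $uv$. This settles both clashes on $uv$.

The edges $ub$ and $vb$ lie in at most two triangles each, so they are not hard. Thus no triangle receives two instructions from hard edges.

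It remains to settle the clashes on the base $vb$ of a helper. The helper already avoids a clash at $v$. If there is a clash at $b$, its other triangle is $vbc$, with $bc$ red. That triangle also has base $vb$, and we let it choose its corner at $v$. This contradicts no other instruction:

– $vb$ is not hard;

– $vc$ is not hard, since otherwise $ac$ would be a third red edge at $c$;

– if $bc$ is hard with helper $vbc$, its instruction is also to choose $v$.

The other easy edges are settled as above, and triangles without instructions choose arbitrarily. ∎

LEMMA 7.– *For maximum weight triangle-free 2-matchings, the $5(p+1)$-exchange neighborhood has locality ratio $p/(p+1)$ against every tour $O$.*

PROOF.– Let $S$ be a local optimum for weights $w\ge0$. Assume first that Lemma 6 applies. At each vertex, pair the two edges of every chosen corner. Then pair the remaining red and blue edges there as far as possible.

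For any set $R$ of red edges, add $R$ to $S$ and remove the partners of its edges. The degree of each vertex stays at most the larger of its degrees in $S$ and $O$. No triangle appears, because the two edges of its chosen corner cannot both be present.

The pairing arranges the colored edges into alternating sequences, open or cyclic. Take as sets $R$ all windows of $p$ consecutive red edges, including truncated windows at the ends of an open sequence. For a cyclic sequence with at most $p$ red edges, take its whole red set $p$ times.

Each such move adds at most $p$ edges and removes at most $p+1$. Over all moves, every red edge is added $p$ times and every blue edge is removed at most $p+1$ times. No move improves $S$, so $pw(O)\le(p+1)w(S)$.

In general, call a 5-cycle of $S$ a *block* if its vertices are consecutive on $O$. Blocks are vertex-disjoint. For each block, delete its four-edge path from $O$, and replace its cycle in $S$ by an artificial edge joining the ends of that path. Since $n\ge6$, this edge is blue, and Lemma 6 applies to the resulting pair.

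Each end of an artificial edge has exactly one red edge, which is its partner. So the artificial edge is removed whenever an edge is added at the block, and it is removed $p$ or $p+1$ times in all. Interpret its removal as replacing the cycle by the path. The resulting moves are feasible for the original $S$, and have width at most $5(p+1)$. The same sum gives $pw(O)\le(p+1)w(S)$. ∎

THEOREM 7.– *For every $\varepsilon>0$ there are $\kappa>0$ and a deterministic algorithm, polynomial in $n$ and $k$, with the following property. Given an instance of the $k$-criteria $TSP(1,2)$ with $\ln(2k)\le\kappa n$, and budgets $\beta_1,\dots,\beta_k$ met by some tour, it returns a tour $T$ with $D_i(T)\le(5/4+\varepsilon)\beta_i$ for all $i$. For fixed $k$, a $(1/4+\varepsilon)$-approximate Pareto curve can be computed deterministically in polynomial time.*

PROOF.– Assume $\varepsilon\le1$ and $n\le\beta_i\le2n$. Use the neighborhood of Lemma 7 with $p=\lceil2/\varepsilon\rceil$. Run TLS on the savings, from the empty set, in case (b), with accuracy $\varepsilon/2$ and

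$$B_i=n,\qquad t_i=\frac p{p+1}(2n-\beta_i).$$

For small $\kappa$ we have $n\ge K$, so these numbers are admissible for any tour that meets the budgets. By Lemma 5, the output satisfies $w_i(S)\ge2n-\beta_i-\varepsilon n$.

The set $S$ has at most $n/4$ cycles. Delete one edge from each, and join the resulting paths into a tour $T$. Then

$$D_i(T)\le\beta_i+(1/4+\varepsilon)n\le(5/4+\varepsilon)\beta_i.$$

For fixed $k$, try all budgets in $\{n,\dots,2n\}^k$. Instances with $n<\ln(2k)/\kappa$ have bounded size and are solved by enumeration. ∎

### 5.2. *Intersections of matroids*

Lee, Sviridenko and Vondrák [LEE 10] proved the following. For all $b\ge2$ and $\delta>0$, there is a constant $c$ such that, on the common independent sets of any $b$ matroids, $c$-exchanges have locality ratio $1/(b+\delta)$ for monotone submodular maximization and $1/(b-1+\delta)$ for linear maximization.

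THEOREM 8.– *Fix $k$, $b\ge2$ and $\varepsilon>0$. Suppose that $b$ matroids on $E$ and $k$ monotone submodular criteria, with integer values in $[0,W]$, are given by oracles. In deterministic time polynomial in $|E|$ and $\log W$, one can compute a set $P$ of common independent sets such that, for every common independent set $O$, some $S\in P$ has*

$$f_i(S)\ge(1/b-\varepsilon)f_i(O)\qquad(i=1,\dots,k).$$

*For linear criteria, $1/b$ can be replaced by $1/(b-1)$.*

PROOF.– Assume $\varepsilon\le1$. Take $c$ and $\rho$ from [LEE 10] with $\delta=\varepsilon$, and take $K$ from case (a).

Fix $O$ and start with $H=\emptyset$. While some $e\in O$ has $f_i(H\cup\{e\})-f_i(H)>f_i(O)/K$ for some $i$, add $e$ to $H$. Each criterion causes at most $K$ additions, so $|H|\le kK$. Contract $H$ in all matroids, and use the criteria $f'_i(X)=f_i(X\cup H)-f_i(H)$.

If $f_i(O)>0$, let $B_i$ be a power of two in $[f_i(O),2f_i(O)]$. Let $t_i$ be the largest multiple of $\varepsilon B_i$ that does not exceed $\rho f'_i(O\setminus H)$. If $f_i(O)=0$, take $B_i=1$ and $t_i=0$.

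These numbers are admissible for $O\setminus H$ in case (a). By Lemma 5, TLS returns a set $X$ such that, whenever $f_i(O)>0$,

$$f_i(X\cup H)\ge f_i(H)+\rho f'_i(O\setminus H)-2\varepsilon B_i\ge(\rho-4\varepsilon)f_i(O).$$

There are polynomially many choices of $H$, of the scales and of the targets. Run TLS for all of them, collect the sets $X\cup H$, and replace $\varepsilon$ by $\varepsilon/5$. ∎

## 6. Concluding remarks

For bounded moves, a locality ratio valid for all weights passes to Pareto local search, up to a factor $1\pm\varepsilon$ and the weight of a bounded number of elements. No preference relation has to be designed for the problem.

Both hypotheses matter in our proof. It does not cover moves of unbounded size. It also does not transfer ratios proved only for special weights, such as metric distances or the single-criterion distances one and two of [KOPT 26]. Better locality ratios for maximum weight tours, on the other hand, transfer at once.

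Two quantitative questions remain open. For fixed $c$ and $\varepsilon$, the best constant $C$ in Theorem 3(a) lies between $\Omega(\sqrt k)$ and $\mathcal O(k\log k)$. For fixed $\varepsilon$, the move size needed in Theorem 5 lies between $\Omega(\sqrt k)$ and $\mathcal O(k^3)$.

## 7. Bibliography

[ANGEL 04] ANGEL E., BAMPIS E., GOURVÈS L., "Approximating the Pareto curve with local search for the bicriteria TSP(1,2) problem", *Theoretical Computer Science*, vol. 310, 2004.

[ANGEL 05] ANGEL E., BAMPIS E., GOURVÈS L., MONNOT J., "(Non)-Approximability results for the multi-criteria Min and Max TSP(1,2)", book chapter; partly in *Proc. of FCT, LNCS*, vol. 3623, 2005.

[ASPNES 97] ASPNES J., AZAR Y., FIAT A., PLOTKIN S., WAARTS O., "On-line routing of virtual circuits with applications to load balancing and machine scheduling", *Journal of the ACM*, vol. 44, 1997.

[BOSCH 23] BOSCH-CALVO M., GRANDONI F., JABAL AMELI A., "A PTAS for triangle-free 2-matching", preprint, 2023.

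[BOSCH 26] BOSCH-CALVO M., GRANDONI F., KOBAYASHI Y., NOGUCHI T., "A PTAS for weighted triangle-free 2-matching", preprint, 2026.

[CHEKURI 10] CHEKURI C., VONDRÁK J., ZENKLUSEN R., "Dependent randomized rounding via exchange properties of combinatorial structures", *Proc. of FOCS*, 2010.

[CHEKURI 11] CHEKURI C., VONDRÁK J., ZENKLUSEN R., "Multi-budgeted matchings and matroid intersection via dependent rounding", *Proc. of SODA*, 2011.

[DO 23] DO A. V., NEUMANN A., NEUMANN F., SUTTON A. M., "Rigorous runtime analysis of MOEA/D for solving multi-objective minimum weight base problems", *Proc. of NeurIPS*, 2023.

[EHRGOTT 97] EHRGOTT M., KLAMROTH K., "Connectedness of efficient solutions in multiple criteria combinatorial optimization", *European Journal of Operational Research*, vol. 97, 1997.

[FAIN 18] FAIN B., MUNAGALA K., SHAH N., "Fair allocation of indivisible public goods", *Proc. of EC*, 2018.

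[FISHER 79] FISHER M. L., NEMHAUSER G. L., WOLSEY L. A., "An analysis of approximations for finding a maximum weight Hamiltonian circuit", *Operations Research*, vol. 27, 1979.

[GLASSER 10] GLASSER C., REITWIESSNER C., SCHMITZ H., WITEK M., "Hardness and approximability in multi-objective optimization", *ECCC*, TR10-031, 2010.

[GRANDONI 14] GRANDONI F., RAVI R., SINGH M., ZENKLUSEN R., "New approaches to multi-objective optimization", *Mathematical Programming*, vol. 146, 2014.

[KOBAYASHI 25] KOBAYASHI Y., NOGUCHI T., "Validating a PTAS for triangle-free 2-matching via a simple decomposition theorem", *Proc. of SOSA*, 2025.

[KOPT 26] "Improved approximation ratio for the (1,2)-TSP via an asymptotically tight analysis of $k$-Opt", arXiv:2612.22863, 2026.

[LEE 10] LEE J., SVIRIDENKO M., VONDRÁK J., "Submodular maximization over multiple matroids via generalized exchange properties", *Mathematics of Operations Research*, vol. 35, 2010.

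[LUST 10] LUST T., TEGHEM J., "Two-phase Pareto local search for the biobjective traveling salesman problem", *Journal of Heuristics*, vol. 16, 2010.

[MANTHEY 09] MANTHEY B., SHANKAR RAM L., "Approximation algorithms for multi-criteria traveling salesman problems", *Algorithmica*, vol. 53, 2009.

[NEUMANN 07] NEUMANN F., "Expected runtimes of a simple evolutionary algorithm for the multi-objective minimum spanning tree problem", *European Journal of Operational Research*, vol. 181, 2007.

[ORLIN 04] ORLIN J. B., PUNNEN A. P., SCHULZ A. S., "Approximate local search in combinatorial optimization", *SIAM Journal on Computing*, vol. 33, 2004.

[PAQUETE 04] PAQUETE L., CHIARANDINI M., STÜTZLE T., "Pareto local optimum sets in the biobjective traveling salesman problem: an experimental study", in *Metaheuristics for Multiobjective Optimisation*, Springer, 2004.

[PAQUETE 07] PAQUETE L., SCHIAVINOTTO T., STÜTZLE T., "On local optima in multiobjective combinatorial optimization problems", *Annals of Operations Research*, vol. 156, 2007.

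[RAVI 96] RAVI R., GOEMANS M. X., "The constrained minimum spanning tree problem", *Proc. of SWAT*, 1996.
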